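# Unbiased Estimation Equation under a Single $f$-Separable Bregman Distortion Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential families in which a robust $f$-separable Bregman loss needs no bias correction term. The known univariate examples are the Gaussian, gamma and inverse Gaussian families, and there are no others if the term must vanish for every $f$. We show that this rigidity fails when one $f$ is fixed. For the loss $f(z)=(1-e^{-\alpha z})/\alpha$ with any $\alpha>0$, the regular exponential families needing no correction form an infinite-dimensional set in every dimension $d\ge2$. They are obtained by joining arbitrarily many Itakura–Saito distances into one Bregman divergence. In dimension one, for every positive integer $\alpha$, we construct a continuum of new families on a bounded interval. The same construction gives new families whose renormalized saddlepoint approximation is exact at sample size one.

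## I. Introduction

Robust estimators downweight observations that fit the model poorly. The weighting usually destroys the unbiasedness of the estimation equation. Methods based on the $\beta$-divergence [1] and the $\gamma$-divergence [2] restore it with a bias correction term, an integral that seldom has a closed form.

Kobayashi and Watanabe [3] asked for the combinations of a Bregman divergence $d_\phi$, a model and a function $f$ for which the loss $f(d_\phi(x,\theta))$ needs no such term. Among exponential families they identified the Gaussian family with the Mahalanobis distance and the gamma family with the Itakura–Saito (IS) distance. They later added the inverse Gaussian family [4]. They described these cases as rare and left the general question open.

In these examples $f$ plays no role beyond integrability. If unbiasedness is required for every $f$, the univariate answer is known. The requirement then says that the likelihood ratio test is unbiased at every level, and Bar-Lev, Bshouty and Letac [5] proved under mild smoothness conditions that only the three families above qualify. These are also the only univariate families whose renormalized saddlepoint approximation is exact for all sample sizes [6], [7]. An estimator, however, uses just one $f$. We know of no earlier result deciding whether one nonlinear $f$ imposes the same rigidity.

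In this paper, we prove that it does not, for the exponential loss that is the main example of [3].

- In dimension one, there is a continuum of new regular families for each positive integer value of the tuning parameter (Theorem 1).
- In every dimension $d\geq2$, and for every positive value of the tuning parameter, there are new regular families with arbitrarily many free parameters (Theorem 2).

Each new family is unbiased only at isolated values of the tuning parameter. Thus the answer to the question of [3] depends on $f$, and for $d\geq2$ no finite-dimensional list of models can answer it.

## II. $f$-Separable Bregman Distortion Measures

Let $h\ge0$ be a function on $\mathbb R^d$ and put $\psi(\eta)=\log\int e^{\eta\cdot x}h(x)\,dx$. The exponential family generated by $h$ is *regular* if $\{\psi<\infty\}$ is nonempty and open. Let $\phi$ be the Legendre transform of $\psi$. In terms of the mean $\theta=\nabla\psi(\eta)$, the family is [8]

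$$p(x|\theta)=h(x)e^{\eta\cdot x-\psi(\eta)}=h(x)e^{\phi(x)}e^{-d_\phi(x,\theta)},$$

where $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\nabla\phi(\theta)\cdot(x-\theta)$.

The estimator of [3] minimizes $\sum_i f(d_\phi(x_i,\theta))$ and is a deviance-based M-estimator [9]. Throughout, we take

$$f(z)=\frac{1-e^{-\alpha z}}{\alpha},\qquad \alpha>0,\qquad s=1+\alpha .$$

**Definition 1.** The family is *$\alpha$-unbiased* if, for every $\theta$,

$$\mathbb E_{p(x|\theta)}\big[e^{-\alpha d_\phi(X,\theta)}(X-\theta)\big]=0. \tag{1}$$

This is the condition of [3] for the bias correction term to vanish.

## III. Relation to Robust Divergences and Saddlepoint Approximation

Put

$$Z_\alpha(\theta)=\mathbb E_{p(x|\theta)}\big[e^{-\alpha d_\phi(X,\theta)}\big]=e^{-s\psi(\eta)}\int e^{s\eta\cdot x}e^{-\alpha\phi(x)}h(x)\,dx .$$

This is the integral appearing in the $\beta$- and $\gamma$-divergences when densities are taken with respect to $he^{\phi}dx$. Since $Z_\alpha\le1$, the Laplace integral is finite on an open set and may be differentiated. The gradient of $Z_\alpha$ in $\eta$ is $s$ times the left side of (1). Hence the family is $\alpha$-unbiased if and only if, for a constant $Z$,

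$$\int e^{s\eta\cdot x}e^{-\alpha\phi(x)}h(x)\,dx=Ze^{s\psi(\eta)}\quad\text{for all }\eta . \tag{2}$$

In that case the three estimators coincide.

Suppose that a function $h_s$ satisfies $\int e^{s\eta\cdot x}h_s\,dx=e^{s\psi(\eta)}$. For an integer $s$ it is $h_s(x)=s^dh^{*s}(sx)$. By uniqueness of Laplace transforms, (2) is equivalent to

$$e^{\alpha\phi}h_s/h=1/Z. \tag{3}$$

For $d=1$, the counterpart of (3) at $\alpha=\infty$ is

$$(\phi'')^{1/2}e^{-\phi}/h=\text{constant}. \tag{4}$$

It says that the renormalized saddlepoint approximation is exact for one observation.

Write $\Lambda=\log\Gamma$. For the gamma family with shape $k$, we have $h=x^{k-1}/\Gamma(k)$ and $\phi=-k-k\log(x/k)$. The logarithm of the left side of (3) is then

$$\kappa(k)=\Lambda(k)-\Lambda(sk)+sk\log s+\alpha k(\log k-1). \tag{5}$$

## IV. Families with Unbiased Estimation Equation

### A. Bounded interval

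**Theorem 1.** *Let $\alpha$ be a positive integer. For every sufficiently small $\varepsilon>0$, there is a log-concave function $h_\varepsilon$ on a bounded interval that generates a regular $\alpha$-unbiased family. Different values of $\varepsilon$ give affinely inequivalent families. The same statement holds with $\alpha$-unbiasedness replaced by* (4).

The proof also gives the shape of $h_\varepsilon=e^{-u}$. In the coordinate $dt=(u'')^{1/2}dx$, the standardized third derivative $r=u'''/(u'')^{3/2}$ satisfies

$$r'+r^2/6=\varepsilon^2/6+O(\varepsilon^3),\qquad r(t)=\varepsilon\tanh(\varepsilon t/6)+O(\varepsilon^{3/2}). \tag{6}$$

A nonzero constant $r$ corresponds to a gamma density. Thus $h_\varepsilon$ joins a gamma density at the left endpoint to a reflected one at the right endpoint.

Some arithmetic restriction on $\alpha$ is necessary.

**Proposition 1.** *A family on a bounded interval cannot be $\alpha$-unbiased for irrational $\alpha$.*

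Since $Z_\alpha(\theta)$ is analytic in $\alpha$, each family of Theorem 1 is therefore unbiased only at isolated values of the tuning parameter.

### B. IS distance

Let $d_{\rm IS}(x,\theta)=\sum_j\big(x_j/\theta_j-\log(x_j/\theta_j)-1\big)$ and $\mathbf 1=(1,\dots,1)$. Fix $k>0$. The product of gamma families with shapes $k+v_1,\dots,k+v_d$ is $\alpha$-unbiased with $Z=e^{-H(v)}$, where

$$H(v)=\sum_{j=1}^d\kappa(k+v_j).$$

Define

$$A=\tfrac12\big(\Lambda''(k)-s\Lambda''(sk)\big),\qquad B=\tfrac12\kappa''(k),\qquad b=B/A .$$

Integrating the usual formula for $\Lambda''$ by parts twice gives

$$\chi(a):=a^2\Lambda''(a)-a=\frac12+\int_0^\infty e^{-at}\Big(\frac{t}{1-e^{-t}}\Big)''dt .$$

The function $t/(1-e^{-t})$ is strictly convex, so $\chi$ is positive and strictly decreasing. Moreover,

$$2k^2A=\chi(k)-\chi(sk)/s,\qquad 2k^2B=\chi(k)-\chi(sk). \tag{7}$$

Hence $0<B<A$, and $\kappa$ and $H$ are strictly convex. Since $\kappa$ has a finite limit at infinity, $\kappa'<0$.

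The next theorem says that nearby gamma products with the same value of $Z$ can be joined into one family.

**Theorem 2.** *Let $d\ge2$ and $\alpha>0$, and let $k$ be at least a constant $k_0(\alpha,d)$. Fix $N\ge2$ and $c_0>0$, and let $\varepsilon>0$ be sufficiently small. Suppose that the vectors $v_1,\dots,v_N\in\mathbb R^d$ satisfy*

$$|v_i|\le\varepsilon,\qquad |v_i-v_l|\ge c_0\varepsilon\ \ (i\ne l),\qquad H(v_1)=\dots=H(v_N), \tag{8}$$

*and let $a_1,\dots,a_N>0$ have sum one. Then there is a positive function $h$ on $(0,\infty)^d$ that generates a regular $\alpha$-unbiased family with*

$$\psi(-\lambda)=\frac1b\log\sum_{i=1}^Na_i\prod_{j=1}^d\lambda_j^{-b(k+v_{ij})}+O(\varepsilon), \tag{9}$$

*uniformly in $\lambda\in(0,\infty)^d$. It has the following properties.*

1. *$d_\phi(x,\theta)=(1+O(\varepsilon))\,k\,d_{\rm IS}(x,\theta)$, uniformly in $x$ and $\theta$.*
2. *The family determines the set of pairs $(v_i,a_i)$. Near any given $a$, it can be chosen to depend continuously on $a$.*
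3. *If $\mathbf 1\cdot v_i=0$ for all $i$, then $d_\phi(tx,t\theta)=d_\phi(x,\theta)$ for all $t>0$.*
4. *The set of $\bar\alpha>0$ for which the family is $\bar\alpha$-unbiased is discrete.*

Formula (9) is approximate, but equation (1) holds exactly.

The set $\{H=H(0)\}$ is a smooth hypersurface through the origin. So (8) can be satisfied for every $N$, with $c_0=1/(2N)$. This gives the following.

**Corollary 1.** *For every $d\ge2$ and $\alpha>0$, the set of regular $\alpha$-unbiased families on $(0,\infty)^d$ contains continuous injective images of balls of every finite dimension.*

*1) Example: two scale parameters.* Let $d=N=2$, $v_1=-v_2=\frac\varepsilon2(1,-1)$ and $a_1=a_2$. Condition (8) holds by symmetry. We obtain a scale-invariant divergence with

$$e^{\psi(-\lambda)}=(1+O(\varepsilon))\,(\lambda_1\lambda_2)^{-k}\cosh^{1/b}\Big(\frac{b\varepsilon}{2}\log\frac{\lambda_1}{\lambda_2}\Big).$$

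Thus scale invariance and a vanishing correction term together do not characterize the IS distance, even locally.

### C. Discussion: method of proof

Write $\psi(-\lambda)=k\mathbf 1\cdot y+U(y)$ with $\lambda_j=e^{-y_j}$. For slowly varying $U$, equation (3) is close to the viscous Hamilton–Jacobi equation

$$A\Delta U+H(\nabla U)=\text{constant}.$$

The main term of (9) comes from the Hopf–Cole transformation [10] of its quadratic approximation. The work lies in passing from this approximation to an exact solution of the nonlocal equation. In spirit, this resembles the construction of weak shock profiles for the Boltzmann equation [11] and of balanced metrics [12]. No result from those papers is used.

## V. Latent Bias

Unbiasedness makes the true parameter a stationary point of the expected loss. In an $\alpha$-unbiased family it is also the unique global minimizer. Let $\eta^*$ correspond to the true mean $\theta^*$, and put

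$$J(\theta)=\psi(\eta^*)+\alpha\psi(\eta)-s\psi\big((\eta^*+\alpha\eta)/s\big).$$

By strict convexity, $J(\theta)>0$ unless $\theta=\theta^*$.

**Theorem 3.** *In an $\alpha$-unbiased family,*

$$\mathbb E_{p(x|\theta^*)}\big[f(d_\phi(X,\theta))\big]=\big(1-Ze^{-J(\theta)}\big)/\alpha .$$

*Let $0\le q<1$, and let $\tilde\theta$ minimize the expected loss under $(1-q)p(x|\theta^*)+q\,c(x)$ over a set $\Theta_0\ni\theta^*$. Then*

$$1-e^{-J(\tilde\theta)}\le\frac{q}{(1-q)Z}\sup_{\theta\in\Theta_0}\mathbb E_{c}\big[e^{-\alpha d_\phi(X,\theta)}\big].$$

In the families of Theorems 1 and 2, $d_\phi(x,\theta)\to\infty$ as $x$ approaches the boundary of the support or infinity. For compact $\Theta_0$ and any fixed $q<1$, the latent bias $\tilde\theta-\theta^*$ therefore tends to zero as the contamination moves there. The new families thus share the protection against both inliers and outliers that was noted in [3] for the gamma family.

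## VI. Conclusion

For the exponential loss with a fixed tuning parameter, regular exponential families without a bias correction term are abundant. They form an infinite-dimensional set in every dimension above one. In dimension one, the three classical families are not characterized by unbiasedness at a given integer $\alpha$, nor by saddlepoint exactness at sample size one. Our results are existence theorems, and we do not classify all solutions. Noninteger $\alpha$ in dimension one and other functions $f$ remain open.

## Appendix

The *symbol* $\hat m$ of a finite measure $m$ is defined by $m*e^{i\xi\cdot y}=\hat m(\xi)e^{i\xi\cdot y}$. We use Wiener's lemma: if $m$ is $\delta_0$ plus an integrable function and $\hat m$ has no real zero, then $m$ has a convolution inverse of the same form. Constants $c,C$ are positive and independent of $\varepsilon$. Notation introduced in a proof is local to it.

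### A. Proof of Theorem 1

We treat (4) at the same time by allowing $\alpha=s=\infty$.

*1) Parametrization.* Given a Lipschitz function $r$ on $\mathbb R$, put

$$j(t)=\exp\Big(\frac12\int_0^tr\Big),\qquad x(t)=\int_0^t\frac{d\tau}{j(\tau)},\qquad I=x(\mathbb R).$$

Define $u$ on $I$ by $u''(x(t))=j(t)^2$ and $u(0)=u'(0)=0$. Let $h=e^{-u}$ on $I$ and $h=0$ elsewhere. Then

$$u'''=j^3r,\qquad u''''=j^4\big(r'+\tfrac32r^2\big),\qquad \frac{d}{dx}\frac1j=-\frac r2. \tag{10}$$

Let $D$ be the logarithm of the left side of (3), or of (4) if $s=\infty$. We must make $D$ constant. Put

$$Q(t)=D(x(t))+j(t)^{-4}D''''(x(t)).$$

The function $D$ is unchanged by $h\mapsto Ce^{ax}h$ and by affine changes of variable. Replacing $r$ by $r(t_0+\cdot)$ is a combination of these operations, and it replaces $Q$ by $Q(t_0+\cdot)$.

With $q=\xi^2/2$, let $\sigma$ be the signed measure with symbol

$$\hat\sigma(\xi)=e^{-q}\sum_{n\ge2}(1-s^{1-n})\frac{q^n}{n!}=\begin{cases}1-se^{-(1-1/s)q}+\alpha e^{-q},&s<\infty,\\ 1-(1+q)e^{-q},&s=\infty.\end{cases}$$

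Let $K$ have symbol $\hat\sigma/\xi^4$. This symbol is entire and is $O(|\xi|^{-4})$ in horizontal strips, so $K$ decays exponentially. Put $M=K+\sigma$. Its symbol is positive on $\mathbb R$, and $\hat M(0)=(1-1/s)/8$. By Wiener's lemma, $M^{-1}$ exists.

**Lemma 1.** *Let $D_0=\frac12\log s$, or $\frac12\log2\pi$ if $s=\infty$. If $|r|\le2\varepsilon$ and $|r'|\le\varepsilon^2$, then*

$$Q=D_0+M*(r'+r^2/6)+O(\varepsilon^3)$$

*almost everywhere, uniformly in $r$.*

*Proof.* By translation, it suffices to consider $t=0$, assuming that $r'(0)$ exists.

We first bound the tails. Since $j(\tau')/j(\tau)\ge e^{-\varepsilon|\tau-\tau'|}$,

$$u(x(t))=\int_0^t\!\!\int_0^\tau\frac{j(\tau')}{j(\tau)}\,d\tau'd\tau\ge|t|-C .$$

Also $|u'|\le|t|e^{\varepsilon|t|}$ and $u''\le e^{2\varepsilon|t|}$. By (10), $u''\ge(1+\varepsilon|x|)^{-2}$, so $u\ge10|x|-C$ for small $\varepsilon$. Therefore $h\in C^2(\mathbb R)$ and

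$$|h|+|h'|+|h''|\le Ce^{-u/2}\le C\min\big(e^{-|t|/2},e^{-5|x|}\big). \tag{11}$$

Let $\mathcal B$ be the space of $C^2$ functions with norm $\sup e^{2|x|}(|h|+|h'|+|h''|)$, and let $g=e^{-x^2/2}$. Let $\Phi(h)$ be the vector of derivatives of orders $0,\dots,4$ at $x=0$ of

$$D-u=\log h_s+\alpha\phi\qquad\big(\text{or }\tfrac12\log\phi''-\phi\text{ if }s=\infty\big).$$

The map $\Phi$ is smooth near $g$ in $\mathcal B$. Indeed, the derivatives of $h_s$ are bounded multilinear forms in $h$, because four derivatives can be shared between two convolution factors. The derivatives of $\phi$ are smooth in $h$ by the implicit function theorem applied to $\psi'(\eta)=x$.

We compute the derivative of $\Phi$ at $g$ in a direction $-vg$. Given their mean $x$, each of $s$ standard normal variables has law $N(x,1-1/s)$. So the variation of $\log h_s$ is $-s\,\mathbb E_{N(x,1-1/s)}v$. The variation of $\phi$ is $\mathbb E_{N(x,1)}v$. In both cases, the variation of $D-u$ is $\sigma*v-v$.

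Let $h^\circ=e^{-u^\circ}$ be built from the constant function $r(0)$. It is Gaussian if $r(0)=0$. Otherwise it is an affine image of a gamma density with shape $1+4/r(0)^2$. Its function $D$ is constant, and by Stirling's formula it equals

$$D^\circ=D_0+\hat M(0)\,r(0)^2/6+O(\varepsilon^4).$$

Define $v$ on $\mathbb R$ by $v'''(x)=r(x)-r(0)$ and $v(0)=v'(0)=v''(0)=0$. For $|x|\le\varepsilon^{-1/8}$ we have $t(x)=x+O(\varepsilon x^2)$, so the last identity in (10) gives

$$(u-u^\circ)''=v''+O(\varepsilon^3|x|^3),\qquad (u^\circ)''=1+O(\varepsilon|x|).$$

Using (11) for larger $|x|$, we obtain

$$h-h^\circ=-vg+O(\varepsilon^3),\qquad vg=O(\varepsilon^2),\qquad h^\circ-g=O(\varepsilon)\qquad\text{in }\mathcal B.$$

Hence $\Phi(h)-\Phi(h^\circ)$ is the vector of derivatives of $\sigma*v-v$ at $0$, up to $O(\varepsilon^3)$. At $0$, both $u-u^\circ$ and $v$ vanish and have fourth derivative $r'(0)$. Since $\sigma*v=K*v''''$, it follows that

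$$Q(0)=D^\circ+(M*r')(0)+O(\varepsilon^3).$$

Finally, $(r^2)'=O(\varepsilon^3)$, so $(M*r^2)(0)=\hat M(0)r(0)^2+O(\varepsilon^3)$. $\square$

*2) Fixed point.* Let $\mathcal E$ be the closed ball of radius $\varepsilon^{5/2}$ in $L^\infty(\mathbb R)$. It is convex, and it is compact and metrizable in the weak-$*$ topology. For $e\in\mathcal E$, solve

$$r'=(\varepsilon^2-r^2)/6+e,\qquad r(0)=0. \tag{12}$$

The right side is positive near $r=0$ and negative near $r=\pm2\varepsilon$. So the solution is global, $0\le r(t)\operatorname{sgn}t\le2\varepsilon$, and $|r'|\le\varepsilon^2$. Define

$$Te=r'+r^2/6-M^{-1}*(Q-D_0).$$

By Lemma 1, $\|Te\|_\infty\le C\varepsilon^3$. Thus $T$ maps $\mathcal E$ into itself.

If $e_n\to e$ weak-$*$, then $r_n\to r$ locally uniformly, by the Arzelà–Ascoli theorem and uniqueness in (12). Also $r_n'\to r'$ weak-$*$. By (11), for each $t$ the densities built from $r_n(t+\cdot)$ converge in $\mathcal B$. By (10), $Q-r'$ is the sum of $3r^2/2$ and two coordinates of $\Phi$. Hence $Q_n-r_n'$ converges pointwise and boundedly to $Q-r'$. So $T$ is weak-$*$ continuous.

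The Schauder–Tychonoff theorem gives a fixed point. At that point (12) yields

$$Q\equiv D_\varepsilon:=D_0+\hat M(0)\varepsilon^2/6 .$$

*3) Completion.* The function $z=D-D_\varepsilon$ is bounded, since $D(x(t))$ is a coordinate of $\Phi$ at a point near $g$. It satisfies $z+j^{-4}z''''=0$.

Suppose that $z\not\equiv0$ along a sequence $\varepsilon\to0$. Recenter at a point where $|z|\ge\frac12\sup|z|$, and divide by $\sup|z|$. After recentering, $j\to1$ locally uniformly, so $z$ and $z''''$ are locally bounded. A subsequence converges to a nonzero bounded solution of $z+z''''=0$ on $\mathbb R$. No such solution exists. Hence $D\equiv D_\varepsilon$ for all small $\varepsilon$.

Let $r_*=\varepsilon\tanh(\varepsilon t/6)$. Then $(r-r_*)'=-(r+r_*)(r-r_*)/6+e$. For $t>0$ we have $r\geq0$, so

$$|r-r_*|\le\varepsilon^{5/2}\int_0^t\frac{\cosh(\varepsilon\tau/6)}{\cosh(\varepsilon t/6)}\,d\tau\le6\varepsilon^{3/2}.$$

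The case $t<0$ is symmetric. Together with $e=Te=O(\varepsilon^3)$, this proves (6). It also shows that $j$ grows exponentially at both ends. So $I$ is bounded and the family is regular. The constant $D_\varepsilon$ is an affine invariant of the family and determines $\varepsilon$. $\square$

### B. Proof of Proposition 1

If (2) holds, both $L=e^\psi$ and $L^s$ are Laplace transforms of compactly supported measures, so both extend to entire functions. The function $L$ has exponential type and is not the exponential of an affine function. By Hadamard's theorem it has a zero, say of order $m$. Comparing residues of logarithmic derivatives shows that $sm$ is an integer. $\square$

### C. Proof of Theorem 2

Constants may depend on $d,\alpha,k,N,c_0$, but not on the $v_i$ or the $a_i$. Functions and quotients of vectors are taken coordinatewise.

*1) The linearized operator.* Let the coordinates of $\beta$ be independent ${\rm Beta}(k,\alpha k)$ variables, and let those of $g$ be independent ${\rm Gamma}(k,1)$ variables. Define a signed measure $S$ by

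$$S*W(y)=W(y)-s\,\mathbb EW\big(y+\log(s\beta)\big)+\alpha\,\mathbb EW\big(y+\log(g/k)\big).$$

It has total mass zero and exponential tails. Its first two moments give, for a constant $A_1$,

$$\hat S(\xi)=-i\kappa'(k)\,\mathbf 1\cdot\xi+A\,\xi\cdot\xi+A_1(\mathbf 1\cdot\xi)^2+O(|\xi|^3). \tag{13}$$

**Lemma 2.** *If $k\ge k_0(\alpha,d)$, then $\hat S(\xi)\ne0$ for all real $\xi\ne0$.*

*Proof.* In this proof constants do not depend on $k$. With $M_a=\prod_ja^{i\xi_j}\Gamma(a)/\Gamma(a+i\xi_j)$, we have

$$M_k\hat S=(M_k-1)-s(M_{sk}-1).$$

Put $p_n=\sum_j\xi_j^n$ and $\Xi=|p_1|+p_2+p_2^2$. Taylor's formula, the bound $|\Lambda''''(a+it)|\le\Lambda''''(a)$ and Stirling's series give

$$\log M_a=\frac{z_1}a+\frac{z_2}{a^2}+O\Big(\frac{\Xi}{a^3}\Big),\qquad z_1=\frac{p_2+ip_1}2,\qquad z_2=\frac{p_2}4+\frac{ip_1}{12}-\frac{ip_3}6 .$$

Hence, for $p_2\le k$,

$$M_k\hat S=\frac{1-1/s}{k^2}\Big(z_2+\frac{z_1^2}2\Big)+O\Big(\frac{(1+p_2)\Xi}{k^3}\Big),$$

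where

$$z_2+\frac{z_1^2}2=\frac{2p_2+p_2^2-p_1^2}8+i\,\frac{p_1(1+3p_2)-2p_3}{12}.$$

If the real part vanishes at $\xi\neq0$, then $|p_1|\ge\sqrt{2p_2}$. The imaginary part is then nonzero, because $|p_3|\le p_2^{3/2}$. Together with the leading terms at $0$ and at infinity, this gives $|z_2+z_1^2/2|\ge c\,\Xi$. So $\hat S\ne0$ for $0<p_2\le\delta k$, if $\delta$ is small and $k$ is large.

For any fixed $T$, on $\delta k\le p_2\le Tk$ we have, uniformly as $k\to\infty$,

$$M_k\hat S=e^q-1-s(e^{q/s}-1)+o(1),\qquad q=p_2/(2k).$$

The main term is positive.

Finally, $|\hat S-1|\le s|M_{sk}/M_k|+\alpha/|M_k|$. The right side decreases along rays, because $|M_a|^2=\prod_j\prod_{n\ge0}(1+\xi_j^2/(a+n)^2)$. On $p_2=Tk$ it tends to $se^{-T(1-1/s)/2}+\alpha e^{-T/2}$, which is less than one for large $T$. $\square$

*2) The equation in the Laplace domain.* Let $\Sigma=\{y\in\mathbb C^d:|\operatorname{Im}y_j|<3\pi/4\text{ for all }j\}$. For holomorphic $U$ on $\Sigma$, define the seminorms

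$$\|U\|=\sup_{y,y'\in\Sigma}\frac{|U(y')-U(y)|}{1+|y'-y|},\qquad \|U\|_y=\sup_{y'\in\Sigma}e^{-c_1|y'-y|}|U(y')-U(y)|,$$

where $c_1>0$ is a small fixed constant. Put

$$L(\lambda)=e^{U(-\log\lambda)}\prod_j\lambda_j^{-k}.$$

We call $U$ *real* if it is real on $\mathbb R^d$.

**Lemma 3.** *Let $\alpha,k>0$ be arbitrary. For $\|U\|$ sufficiently small, there is a holomorphic function $\mathcal D[U]$ on $\Sigma$ with the following properties.*

*(a) If $U$ is real, so is $\mathcal D[U]$, and $L$ is the Laplace transform of a positive function $h$ on $(0,\infty)^d$. This $h$ generates a regular family with $d_\phi=(1+O(\|U\|))k\,d_{\rm IS}$. The family is $\alpha$-unbiased if and only if $\mathcal D[U]$ is constant.*

*(b) $\mathcal D[v\cdot y]=H(v)$ for small $v\in\mathbb R^d$.*

*(c) $\mathcal D[U]=H(0)-S*U+\mathcal N[U]$, where $\mathcal N$ and its first derivative vanish at $U=0$, and*

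$$\big|d^2\mathcal N[U](W_1,W_2)(y)\big|\le C\|W_1\|_y\|W_2\|_y .$$

*Proof.* Let $\mathcal C$ be the boundary of $\{|\zeta|>1,\ |\arg\zeta|<5\pi/8\}$, oriented upward. We use Hankel's form of Laplace inversion. Suppose $F$ is holomorphic for $|\arg\lambda_j|<2\pi/3$ and is bounded by $C\prod_j|\lambda_j|^{-a}e^{\delta|\log|\lambda_j||}$ with $\delta<a$. Then $F$ is the Laplace transform of

$$\frac1{(2\pi i)^d\prod_jx_j}\int_{\mathcal C^d}e^{\mathbf 1\cdot\zeta}F(\zeta/x)\,d\zeta=O\Big(\prod_jx_j^{a-1}e^{\delta|\log x_j|}\Big). \tag{14}$$

Applying (14) to $L(\lambda)$ and $L(\lambda/s)^s$ gives $h$ and $h_s$. Hankel's formula for $1/\Gamma$ shows that

$$h(x)=(1+O(\|U\|))\,e^{U(\log x)}\prod_j\frac{x_j^{k-1}}{\Gamma(k)}.$$

For real $U$ this is real and positive. The family is regular because $L\to\infty$ when any one $\lambda_j$ decreases to zero.

For $|\operatorname{Im}z_j|<2\pi/3$, Cauchy's estimates and the contraction principle give a unique solution $Y=z+O(\|U\|)$ of

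$$Y+\log(1+\nabla U(Y)/k)=z .$$

It is holomorphic in $z$ and $U$. For real data, the equation says that the mean at $\lambda=e^{-Y}$ is $ke^z$. Thus

$$\phi(ke^z)=-dk-k\mathbf 1\cdot z-\tilde U(z),\qquad \tilde U(z)=U(Y)+k\sum_j\big(e^{z_j-Y_j}-1-z_j+Y_j\big).$$

We use this as the definition of $\phi$ for complex data. On $\mathbb R^d$ the first two derivatives of $\tilde U$ are $O(\|U\|)$. So the Hessian of $\phi$ lies within a factor $1+O(\|U\|)$ of that of $-k\sum_j\log x_j$. This gives the comparison with $d_{\rm IS}$.

Apply (14) once more to write $e^{\alpha\phi(x)}=\int e^{-t\cdot x}\rho(t)\,dt$. With $\lambda=e^{-y}$, define

$$e^{\mathcal D[U](y)}=\frac1{L(\lambda)}\int_{(0,\infty)^d}L\Big(\frac{\lambda+t}s\Big)^s\rho(t)\,dt . \tag{15}$$

For positive $\lambda$, Fubini's theorem identifies the integral with

$$\int e^{-\lambda\cdot x}e^{\alpha\phi(x)}h_s(x)\,dx. \tag{16}$$

In view of (3) and (5), this gives the rest of (a), and (b).

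For the estimates, insert (14) for $\rho$ in (15) and substitute $t_j=|\lambda_j|u_j$. Uniformly on $\Sigma$, $|\lambda_j+t_j|$ is comparable to $|\lambda_j|(1+u_j)$. So (15) has the form $\int e^E\,dm_y$, where $m_y$ does not depend on $U$ and

$$|dm_y|\le C\prod_ju_j^{\alpha k-1}(1+u_j)^{-sk}e^{\operatorname{Re}\zeta_j}\,du_j\,|d\zeta_j|,$$

$$E=s\big(U(y')-U(y)\big)-\alpha\big(\tilde U(z')-U(y)\big).$$

Here $y'=-\log((\lambda+t)/s)$ and $z'=\log(\zeta/(kt))$. Both lie within distance $C\ell$ of $y$, where $\ell=1+|\log u|+|\log\zeta|$. Thus $|E|\le C\|U\|\ell$.

The measures $|m_y|$ integrate $e^{\delta\ell}$ uniformly in $y$ for small $\delta$. Hence (15) is holomorphic and equals $e^{H(0)}(1+O(\|U\|))$, so its logarithm is well defined.

The expression defining $\tilde U$ is stationary in $Y$. Therefore $d\tilde U(W)=W(Y)$, and $|d^2\tilde U(W_1,W_2)|\le C|\nabla W_1(Y)||\nabla W_2(Y)|$. By Cauchy's estimates,

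$$|dE(W)|\le Ce^{Cc_1\ell}\|W\|_y,\qquad |d^2E(W_1,W_2)|\le Ce^{Cc_1\ell}\|W_1\|_y\|W_2\|_y .$$

For small $c_1$, differentiation under the integral gives the bound in (c).

It remains to identify the derivative at $U=0$. Take $y$ real.

- Varying $1/L(\lambda)$ contributes $-W(y)$.
- Varying $L^s$ in (15), where $\rho\propto\prod_jt_j^{\alpha k-1}$, contributes $s\,\mathbb EW(y+\log(s\beta))$.
- Varying $\phi$ in (16) contributes $-\alpha\,\mathbb EW(y+\log(g/k))$.

The sum is $-S*W$. The identity extends to $\Sigma$ by analyticity. $\square$

*3) An approximate solution.* Put

$$U_0(y)=\frac1b\log\sum_ia_ie^{bv_i\cdot y}.$$

For small $\varepsilon$ it is holomorphic on $\Sigma$, and $\|U_0\|\le C\varepsilon$. For $y\in\Sigma$ write $y_0=\operatorname{Re}y$, and set

$$\pi_i=a_ie^{bv_i\cdot y_0-bU_0(y_0)},\qquad v=\sum_i\pi_iv_i=\nabla U_0(y_0),$$

$$w(y)=\sum_{i<l}\sqrt{\pi_i\pi_l},\qquad \mathrm{Var}=\sum_i\pi_i|v_i-v|^2=\sum_{i<l}\pi_i\pi_l|v_i-v_l|^2 .$$

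Let $\mathcal H$ be the Banach space of real holomorphic functions on $\Sigma$ with $\|F\|_w=\sup|F|/w<\infty$.

Since $\kappa'(k)\ne0$, condition (8) gives $\mathbf 1\cdot(v_i-v_l)=O(\varepsilon^2)$. So, for a constant $C_1$, all vectors $b(v_i-v_l)$ lie in

$$\Omega=\{\omega\in\mathbb R^d:|\omega|<C_1\varepsilon,\ |\mathbf 1\cdot\omega|<C_1\varepsilon^2\}.$$

For real $\tau$ we also have

$$w(y+\tau)\le w(y)\max_{i,l}e^{b(v_i-v_l)\cdot\tau}. \tag{17}$$

On $\mathbb R^d$, the Hessian of $U_0$ is $b\sum_{i<l}\pi_i\pi_l(v_i-v_l)(v_i-v_l)^{\rm T}$. On $\Sigma$ the same formula holds with the holomorphic extensions of the $\pi_i$, which differ from them by factors $1+O(\varepsilon)$. Consequently $\nabla^2U_0=O(\varepsilon^2w)$, while $\nabla^3U_0$ and $(\mathbf 1\cdot\nabla)\nabla U_0$ are $O(\varepsilon^3w)$.

Fix $y$ and let $\ell_0(y')=v\cdot y'$. Then $\|U_0-\ell_0\|_y\le C\varepsilon^2w$. Lemma 3, Taylor's formula and (13) give

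$$\begin{aligned}\mathcal D[U_0](y)&=H(v)-S*(U_0-\ell_0)(y)+O(\varepsilon^3w)\\&=H(v)+Ab\,\mathrm{Var}+O(\varepsilon^3w)\\&=\sum_i\pi_iH(v_i)+(Ab-B)\,\mathrm{Var}+O(\varepsilon^3w).\end{aligned} \tag{18}$$

The last step uses $\nabla^2H=2B\,\mathrm{Id}+O(\varepsilon)$. Since $Ab=B$,

$$\|\mathcal D[U_0]-H(v_1)\|_w\le C\varepsilon^3. \tag{19}$$

*4) Kernel estimates.* For a measure $m$, put $|m|_\Omega=\sup_{\omega\in\Omega}\int e^{\omega\cdot\tau}|m|(d\tau)$. By (17), convolution with $m$ has norm at most $N^2|m|_\Omega$ for $\|\cdot\|_w$. Let $G$ be the standard Gaussian density, and put

$$P=A\Delta+\kappa'(k)\,\mathbf 1\cdot\nabla,\qquad \mu=C_2\varepsilon,$$

where $C_2$ is a large constant fixed in step 5.

The kernel of $(\mu^2-P)^{-1}$ is $R=\int_0^\infty e^{-\mu^2t}G_t\,dt$. Here $G_t$ is the Gaussian density with mean $-\kappa'(k)t\mathbf 1$ and covariance $2At\,\mathrm{Id}$. By the definition of $\Omega$, $|\nabla^nG_t|_\Omega\le Ct^{-n/2}e^{C\varepsilon^2t}$ for $n\le2$. Integrating in $t$, and using $\min(t^{-1/2},|\tau|/t)\le|\tau|^{1/2}t^{-3/4}$, we get

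$$|R|_\Omega\le\frac C{\mu^2},\qquad|\nabla R|_\Omega\le\frac C\mu,\qquad|\nabla R(\cdot+\tau)-\nabla R|_\Omega\le C\Big(\frac{|\tau|}\mu\Big)^{1/2}e^{C_1\varepsilon|\tau|}. \tag{20}$$

In (20), $C$ does not depend on $C_2$ once $C_2$ is large.

**Lemma 4.** *For $C_2$ large and then $\varepsilon$ small, $\mu^2\delta_0+S$ has a convolution inverse $G*R+m$, where*

$$|m|_\Omega\le C/\varepsilon,\qquad|\nabla G*m|_\Omega+|m-G*m|_\Omega\le C\log(1/\varepsilon).$$

*Proof.* Let $p(\xi)=A\,\xi\cdot\xi-i\kappa'(k)\mathbf 1\cdot\xi$, and set

$$\hat m=\frac1{\mu^2+\hat S}-\frac{\hat G}{\mu^2+p}.$$

We estimate the inverse Fourier transform of $\hat m(\xi+i\omega)$ uniformly in $\omega\in\Omega$. The bounds below show that $\hat m$ is bounded and holomorphic on this tube, so these transforms are $e^{\omega\cdot\tau}m$ for a single measure $m$. Use a smooth cutoff to split the frequencies into $|\xi|\le\delta$ and $|\xi|\ge\delta/2$, with $\delta$ small and fixed.

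For the low frequencies, put $\varrho=\varepsilon+|\xi|+|\mathbf 1\cdot\xi|^{1/2}$. Give degree two to the coordinate along $\mathbf 1$ and degree one to the orthogonal coordinates. The Taylor monomials of $\hat S$, $p$ and $1-\hat G$ have degree at least two. By (13), those of $\hat S-p$ have degree at least three.

For large $C_2$ we have $|\mu^2+p|\ge c\varrho^2$ at $\xi+i\omega$. For small $\delta$ and $\varepsilon$, the same then holds for $\mu^2+\hat S$. It follows that $|\hat m|\le C/\varrho$. Each derivative along $\mathbf 1$ costs a further factor $\varrho^{-2}$, and each orthogonal derivative a factor $\varrho^{-1}$.

Take a smooth partition into the regions where $\varrho$ is comparable to $2^n\varepsilon$, with $0\le n\le C\log(1/\varepsilon)$. Rescale each region to unit size. This preserves the $L^1$ norm of the inverse transform, which is then bounded by finitely many derivatives of the symbol. So the $n$th piece has norm at most $C/(2^n\varepsilon)$. After multiplication by $(\xi+i\omega)\hat G$ or $1-\hat G$, it has norm at most $C$. Summing over $n$ gives the stated bounds.

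For the high frequencies, choose a smooth $\chi_0\ge0$ supported in $|\xi|<\delta/2$, with $\chi_0(0)>0$. By Lemma 2 and Wiener's lemma, $\overline{\hat S}/(|\hat S|^2+\chi_0)$ is the symbol of a finite measure. It equals $1/\hat S$ for $|\xi|\ge\delta/2$.

The measure with symbol $\mu^2+\hat S(\xi+i\omega)$ differs from $S$ by $O(\varepsilon)$ in total variation. A Neumann series therefore bounds the high-frequency part of the first term of $\hat m$ by $C$. The high-frequency part of the second term is a Schwartz function with uniform bounds. $\square$

*5) An approximate inverse.* On $\mathbb R^d$, let

$$\mathcal L=P+2B\,\nabla U_0\cdot\nabla,\qquad q(\omega)=A|\omega|^2+\kappa'(k)\mathbf 1\cdot\omega .$$

Since $B=Ab$, the product rule gives

$$\mathcal L\sqrt{\pi_i\pi_l}=\Big[q\Big(\frac{b(v_i+v_l)}2\Big)-\sum_n\pi_nq(bv_n)\Big]\sqrt{\pi_i\pi_l}.$$

The numbers $q(bv_n)=b(H(v_n)-H(0))+O(\varepsilon^3)$ agree up to $O(\varepsilon^3)$. So the bracket equals $-Ab^2|v_i-v_l|^2/4+O(\varepsilon^3)$, and

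$$\mathcal Lw\le-c\varepsilon^2w .$$

Let $F\in\mathcal H$ with $\|F\|_w\le1$. Written for $V/w$, the equation $\mathcal LV=F$ is elliptic with bounded smooth coefficients. Its right side is bounded, and its zeroth-order coefficient is at most $-c\varepsilon^2$. By the maximum principle and exhaustion by balls, it has a unique bounded solution, and $|V|\le C\varepsilon^{-2}w$. Interior estimates show that $\sup|\nabla V|/w$ is finite.

Put $F_1=\mu^2V+2B\,\nabla U_0\cdot\nabla V$, so that $V=R*(F_1-F)$. By (20),

$$\sup\frac{|\nabla V|}w\le\frac C\mu\Big(\frac{\mu^2}{\varepsilon^2}+1+\varepsilon\sup\frac{|\nabla V|}w\Big).$$

Fix $C_2$ large enough for Lemma 4 and to absorb the last term. Then $|\nabla V|\le Cw/\varepsilon$ and $|F_1|\le Cw$. The last bound in (20) now gives

$$\begin{aligned}|\nabla V(y+\tau)-\nabla V(y)|&\le C\varepsilon^{-1/2}|\tau|^{1/2}e^{C_1\varepsilon|\tau|}w(y),\\ |F_1(y+\tau)-F_1(y)|&\le C\varepsilon^{1/2}(1+|\tau|)e^{C_1\varepsilon|\tau|}w(y).\end{aligned} \tag{21}$$

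Convolution with $G$ turns a bounded function on $\mathbb R^d$ into an entire function. We can therefore define a linear map $\mathcal T$, with values in real holomorphic functions on $\Sigma$, by

$$\begin{aligned}W=\mathcal TF&=(G*R+m)*(G*F_1-F)\\&=G*V+G*R*(G*F_1-F_1)+m*(G*F_1-F).\end{aligned}$$

Fix $y\in\Sigma$ and let $\ell_1(y')=\nabla V(y_0)\cdot y'$. We estimate the three terms.

- By (21), $\|G*V-\ell_1\|_y\le C\varepsilon^{-1/2}w$. Also $G*V(y)=V(y_0)+O(w/\varepsilon)$.
- By (21), $G*F_1-F_1=O(\varepsilon^{1/2}w)$ on $\mathbb R^d$. By (20), the second term is $O(\varepsilon^{-3/2}w)$ and its gradient is $O(\varepsilon^{-1/2}w)$.
- By Lemma 4, the third term is $O(w/\varepsilon)$. Splitting $m=G*m+(m-G*m)$ shows that its seminorm $\|\cdot\|_y$ is $O(w\log(1/\varepsilon))$.

Thus

$$|W(y)-V(y_0)|\le C\varepsilon^{-3/2}w,\qquad\|W-\ell_1\|_y\le C\varepsilon^{-1/2}w,\qquad\|W\|_y\le Cw/\varepsilon. \tag{22}$$

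Since $\mu^2W+S*W=G*F_1-F$, we obtain from (21) and (22) that

$$-S*W(y)=F(y)-2B\,v\cdot\nabla V(y_0)+O(\varepsilon^{1/2}w). \tag{23}$$

*6) The exact solution.* Let $U=U_0+\mathcal TF_0$ with $\|F_0\|_w\le\varepsilon^{5/2}$. By (22), $\|U\|\le C\varepsilon$ and $\|U-\ell_0\|_y\le C\varepsilon^{3/2}$.

In $d\mathcal N[U](W)(y)$, replace $U$ by $\ell_0$ and then $W$ by $\ell_1$. By Lemma 3(c) and (22), each replacement costs $O(\varepsilon^{1/2}w)$. By Lemma 3(b),

$$d\mathcal N[\ell_0](\ell_1)=\big(\nabla H(v)-\nabla H(0)\big)\cdot\nabla V(y_0)=2B\,v\cdot\nabla V(y_0)+O(\varepsilon w).$$

Adding (23) gives

$$\|d\mathcal D[U](\mathcal TF)-F\|_w\le C\varepsilon^{1/2}\|F\|_w .$$

Together with (19), this shows that

$$F\mapsto F-\big(\mathcal D[U_0+\mathcal TF]-H(v_1)\big)$$

is a contraction of the closed ball of radius $\varepsilon^{5/2}$ in $\mathcal H$. Its fixed point satisfies $\|F\|_w\le C\varepsilon^3$. For $U=U_0+\mathcal TF$ we have

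$$\mathcal D[U]\equiv H(v_1),\qquad|U-U_0|\le C\varepsilon w. \tag{24}$$

Lemma 3(a) now gives the $\alpha$-unbiased family, formula (9) and property 1.

*7) Property 2.* By strict convexity of $H$ and (8), $\nabla H(v_i)\cdot(v_l-v_i)<0$ for $l\ne i$. Along $y=t\nabla H(v_i)$ with $t\to\infty$, we therefore have $\pi_i\to1$ and $w\to0$. By (24), $U(y)-v_i\cdot y\to b^{-1}\log a_i$.

The same inequality shows that each $v_i$ is a vertex of the convex hull of $v_1,\dots,v_N$. This hull is determined by its support function $\lim_{t\to\infty}U(ty)/t$. Finally, the family determines $U$ up to a constant, because a nontrivial exponential tilt would move the domain of $L$. So it determines the pairs $(v_i,a_i)$.

For continuity, keep $w$ and $\mathcal T$ fixed and let $\log a$ vary by at most $\varepsilon^2$. A change of size $\delta$ in $\log a$ changes $U_0$ by $O(\varepsilon\delta w)$ in $\|\cdot\|_y$. It therefore changes $\mathcal D$ by $O(\varepsilon\delta)$ in $\mathcal H$. The contraction persists, and its fixed point is Lipschitz in $\log a$.

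*8) Property 3.* If all $\mathbf 1\cdot v_i=0$, the contraction commutes with translations along $\mathbf 1$. Its fixed point is unique, so $U$ is invariant under them. Then $L$ is homogeneous, $\phi(tx)=\phi(x)-dk\log t$, and $d_\phi$ is scale invariant.

*9) Property 4.* The ratio $b$ is not constant in $\alpha$. Otherwise (7) would make $\chi$ a rational function, whereas it has infinitely many poles. Fix $\bar\alpha$ with $\bar b\ne b$, where bars denote quantities belonging to $\bar\alpha$.

For $W=U-U_0$, estimates (22) and (23), scaled by $\|F\|_w\le C\varepsilon^3$, give

$$\|W\|_y=O(\varepsilon^2),\qquad\|W-\ell_1\|_y=O(\varepsilon^{5/2}),\qquad S*W=O(\varepsilon^3).$$

Since $S*\ell_1=-\kappa'(k)\,\mathbf 1\cdot\nabla\ell_1$, it follows that $\mathbf 1\cdot\nabla\ell_1=O(\varepsilon^{5/2})$. Hence $\bar S*W=O(\varepsilon^{5/2})$. Lemma 3 and the calculation (18), applied to $\bar\alpha$, give

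$$\bar{\mathcal D}[U]=\sum_i\pi_i\bar H(v_i)+\bar A(b-\bar b)\,\mathrm{Var}+O(\varepsilon^{5/2}).$$

Suppose this were constant. Letting $\pi_i\to1$ shows that each $\bar H(v_i)$ is within $O(\varepsilon^{5/2})$ of that constant. Then $\mathrm{Var}=O(\varepsilon^{5/2})$ everywhere. But $\mathrm{Var}\ge c_0^2\varepsilon^2/4$ at a point where $\pi_1=1/2$, a contradiction for small $\varepsilon$.

So $Z_{\bar\alpha}(\theta_1)\ne Z_{\bar\alpha}(\theta_2)$ for some $\theta_1,\theta_2$. This difference is analytic in the tuning parameter, and therefore its zeros are isolated. $\square$

### D. Proof of Theorem 3

Apply (2) at $(\eta^*+\alpha\eta)/s$. This gives

$$\mathbb E_{p(x|\theta^*)}\big[e^{-\alpha d_\phi(X,\theta)}\big]=e^{-\psi(\eta^*)-\alpha\psi(\eta)}\int e^{(\eta^*+\alpha\eta)\cdot x}e^{-\alpha\phi}h\,dx=Ze^{-J(\theta)},$$

which is the first claim. Comparing the contaminated expected loss at $\tilde\theta$ and at $\theta^*$ gives

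$$(1-q)Ze^{-J(\tilde\theta)}+q\,\mathbb E_c\big[e^{-\alpha d_\phi(X,\tilde\theta)}\big]\ge(1-q)Z,$$

which yields the second. $\square$
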